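# The Communication Cost of Distributed Online Estimation: Sharp Constants and a Phase Transition in the Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online estimation, $M$ agents sample the same i.i.d. process. At every time, each agent must know the mean to within $c$ times the radius that a centralized estimator guarantees at confidence $1-\delta$. Yang et al. built their cooperative bandit algorithm on a policy that achieves this with $O(M\log T)$ messages in $T$ slots. We ask how many messages the task requires, and find that the answer is governed by $\lambda=\ln(1/\delta)/M$. When $M$ and $1/\delta$ grow and $\lambda\to0$, the optimal cost is asymptotic to an explicit constant times $M\ln T$. For each fixed $\lambda>0$, we find the exact constant among policies whose typical error is small compared with the radius. For large $\lambda$, the optimal cost over all policies is
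$$\Big(e^{-((c-1)^2+o(1))\lambda}+\Theta\big(1/\ln\ln(1/\delta)\big)\Big)M\ln T .$$
Matching the centralized estimator therefore becomes cheaper at very high confidence. The lower bounds allow arbitrary interaction, unbounded messages, and the use of silence as a signal.

## 1 Introduction

Cooperative learning algorithms gain from having many agents because each agent can act on samples collected by the others. Sharing every sample is expensive. A common design therefore adds an estimation layer that keeps the local estimates nearly as accurate as the pooled one and communicates only occasionally.

This paper studies the layer introduced by Yang et al. [1], called Distributed Online Estimation (`DoE`). Lemma 1 of [1] gives every agent, at every time, a confidence interval at most $c$ times as wide as the centralized one. The regret analysis of `DoE-bandit` uses the estimates only through this guarantee. `DoE` synchronizes the agents at most once each time the sample size grows by a constant factor, so it sends $O(M\log T)$ messages. We ask what the guarantee itself costs.

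| Policy | Regime | Messages divided by $M\ln T$ | Matching lower bound |
|---|---|---|---|
| `DoE` [1] | any | $O(1)$ | none |
| **This work** | $1\ll L\ll M$ | $\rho_0(c^{-2})+o(1)$ | all policies |
| **This work** | $L\sim\lambda M$ | $\rho_{c\sqrt{2\lambda}}(c^{-2})+o(1)$ | centered policies |
| **This work** | $L\gg M\gg1$ | $e^{-((c-1)^2+o(1))L/M}+\Theta(1/\ln L)$ | all policies |

*Table 1: Communication costs, with $L=\ln(1/\delta)$. Centered policies are defined in Section 2 and the functions $\rho_h$ in Section 3.2.*

Earlier work falls into two lines. In decentralized estimation, level-triggered messages give a fusion center an asymptotically efficient estimate [3, 4]. Recursive network estimators trade communication against error [5, 6], and censoring sensors transmit only informative observations [7]. To our knowledge, this literature does not determine the number of messages needed to maintain confidence intervals at all agents and all times. For bandit regret, a lower bound of $\Omega(M)$ on communication is known [2], but it does not grow with $T$.

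In remote estimation, one sensor decides when to report a process of known law, so as to minimize the receiver's mean squared error [9, 10]. Guo and Kostina [11] proved that a constant threshold is optimal for the Ornstein–Uhlenbeck process, even when the receiver draws inferences from silence. Our function $\rho_0$ is a reparametrization of their distortion–rate function, which is the closest earlier result. We also use the majorization argument of [12, 13]. The factorization of a transcript over agents is standard in communication lower bounds; see, for example, [8].

### 1.1 Contributions

Theorem 1 reduces the multi-agent problem, with unknown reward distribution and arbitrary interaction, to a stopping problem for one agent. This gives the exact leading constant. When $L\ll M$, the relevant distortion is the mean squared error. When $L$ is comparable to $M$, it becomes a logarithmic moment generating function.

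Theorem 2 covers higher confidence levels. There the cost splits into a cost of certifying the estimate, whose exponent $(c-1)^2$ we determine, and a cost of distributing it, which we determine up to a constant factor. Together, the theorems show that order $M\log T$ is necessary exactly when $\ln(1/\delta)=O(M)$.

## 2 Problem Description

There are $M$ agents. In each slot $t=1,\dots,T$, each agent receives an independent reward from an unknown distribution $\nu$ on $[0,1]$ with mean $\mu$. The agents may then exchange messages in finitely many synchronous steps, after which agent $j$ outputs an estimate $\hat\mu_t^j$. As in [1], the network is complete, lossless and free of delay, and each message has one sender and one recipient. Write
$$L=\ln(1/\delta),\qquad \mathrm{CI}(n,\delta)=\sqrt{L/(2n)} .$$

Fix $c>1$. A policy is **valid** if
$$\Pr\big(|\hat\mu^j_t-\mu|>c\,\mathrm{CI}(Mt,\delta)\big)\le\delta\qquad\text{for all }\nu,\ j\text{ and }t\le T. \tag{1}$$
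This is the guarantee in Lemma 1 of [1], where $c=2\alpha\beta+\beta$.

The **cost** of a policy is its expected number of messages, maximized over $\nu$. Its **rate** is the cost divided by $M\ln T$. Let $R^*$ be the infimum of the rates of valid policies. Our lower bounds allow shared randomness, knowledge of $T$ and arbitrary message contents. Our algorithms use only private randomness, do not know $T$, and send $O(1)$ numbers per message.

For a sequence of problems with $\delta\to0$, we call a sequence of policies **centered** if, for every $\varepsilon>0$,
$$\sup_{\nu,j,t}\Pr\big(|\hat\mu_t^j-\mu|>\varepsilon\,\mathrm{CI}(Mt,\delta)\big)\to0 .$$
This holds whenever the mean squared error is uniformly $o(L/(Mt))$.

## 3 Algorithm

### 3.1 Epochs, Reports and Alarms

In `DoE`, one agent that sees a large deviation causes everyone to synchronize. In our algorithm, that agent sends a single report to a hub, agent 1. The hub orders a synchronization only if the reports and silences together fail to certify the current estimate.

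The *pooled mean* is the average of all rewards received so far. A *synchronization* makes it known to all agents and takes at most $3M$ messages. For a small $u>0$, put $w_k=e^{ku}$. The *detection points* are the slots $t_k=\lfloor w_k\rfloor$, $k\ge0$. They are grouped into deterministic epochs.

> **Algorithm 1.** At detection point $k$:
> 1. If $k$ begins an epoch, synchronize and set $\theta$ to the pooled mean.
> 2. Otherwise, each agent applies the *report rule*, and then the hub applies the *alarm rule*. If there is an alarm, synchronize. This does not change $\theta$ or later reports.
> 3. Until the next detection point, all agents output the pooled mean of slot $t_k$ if they synchronized at $k$, and $\theta$ otherwise.

### 3.2 Rules for $L=O(M)$

#### 3.2.1 A Problem for One Agent

Let $Z$ be the Ornstein–Uhlenbeck process with generator $\frac12(\partial_x^2-x\partial_x)$ and $Z_0=0$. For a Brownian motion $B$ and any $v>0$, it can be realized as
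$$Z_s=(B_{ve^s}-B_v)/\sqrt{ve^s}. \tag{2}$$
Thus $Z$ describes the normalized sum of an agent's unreported samples on a logarithmic time scale.

For a stopping time $\tau$ and a time $s$ with $\Pr(\tau>s)>0$, define
$$\psi_{\tau,s}(x)=\ln\mathbb E[e^{xZ_s}\mid\tau>s],\qquad V_h(\tau,s)=\frac{\psi_{\tau,s}(h)+\psi_{\tau,s}(-h)}{h^2}.$$
At $h=0$ we use the limit $V_0(\tau,s)=\operatorname{Var}(Z_s\mid\tau>s)$. The *efficiency* of $\tau$ is
$$\eta_h(\tau)=1-\frac1{\mathbb E\tau}\int_0^\infty\Pr(\tau>s)\,V_h(\tau,s)\,ds. \tag{3}$$

A *threshold rule* consists of check times $0<s_1<\dots<s_n$ and levels $b_1,\dots,b_{n-1}\in(0,\infty]$, $b_n=0$. It stops at the first $s_i$ with $|Z_{s_i}|\ge b_i$. Taking the infimum over finite mixtures $(p_i,\tau_i)$ of threshold rules, set
$$\rho_h(\eta)=\inf\Big\{\sum_i\frac{p_i}{\mathbb E\tau_i}\ :\ \sum_ip_i\,\eta_h(\tau_i)\ge\eta\Big\}. \tag{4}$$
This function is convex and nondecreasing. It is finite for $\eta<1$, because the rule $\tau\equiv s$ has efficiency at least $1-s$. Hence it is continuous on $(0,1)$.

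#### 3.2.2 The Report and Alarm Rules

The parameters are $\gamma\in(0,1)$, a clipping level $b>0$, an integer $N$, and a mixture $(p_i,\tau_i)$ whose check times are multiples of $u$. Put
$$\sigma^2=\frac{1+\gamma}4,\qquad g=c\,e^{-u/2}\sqrt{\frac{2L}{(1+\gamma)M}} .$$
Each agent replaces each reward $x$ by a Bernoulli$(x)$ bit, so the rewards become Bernoulli$(\mu)$. Epochs have one detection point while $w_k<M^3$, and $N$ points afterwards. We index the points of the current epoch from $k=0$.

*Report rule.* At point $k\ge1$, an agent computes
$$\xi_k=\frac1\sigma\Big(\sum_{t_{k-1}<t\le t_k}(x_t-\theta)+G_k\Big),\qquad W_k=\xi_1+\dots+\xi_k,\qquad W_0=0,$$
where $G_k$ is private centered Gaussian noise of variance $(t_k-t_{k-1})(\sigma^2-\theta(1-\theta))$.

At the start of the epoch, the agent draws an index $i$ from $p$ and a delay $d$ with
$$\Pr(d=l)=u\Pr(\tau_i>lu)/\mathbb E\tau_i,\qquad l\ge0 .$$
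It includes $i$ and $d$ in its synchronization message. It reports $W_k$ at the points $1,\dots,d$. After that, it reports $W_k$ whenever $\tau_i$ stops, and restarts the rule at each report. If its last report was at point $r$, with $r=0$ if there was none, the rule is applied to $(W_k-W_r)/\sqrt{w_k}$ in place of $Z_{(k-r)u}$.

*Alarm rule.* For an agent $j$ with index $i$ and last report $r$, the hub computes
$$\ell_j(x)=\frac{xW_r}{\sqrt{w_k}}+\psi_{\tau_i,(k-r)u}(x)-\frac{x^2}2 .$$
It raises an alarm unless
$$\sum_{j=1}^M\max\{\ell_j(x),-b\}\le-(1+2\gamma)L\qquad\text{for both }x=g\text{ and }x=-g. \tag{5}$$
This is a clipped likelihood ratio test of $\theta$ against the two ends of its confidence interval.

### 3.3 Rules for $L=\Omega(M)$

Fix $0<\gamma<(c-1)/3$. Put $a=c-1-3\gamma$ and $r_k=\mathrm{CI}(Mt_k,\delta)$. Every epoch has $\lfloor\ln L/(2u)\rfloor$ points.

*Report rule.* Let $D_j$ be the average of agent $j$'s own $t_k$ rewards, minus $\theta$. The agent reports $D_j$ if $|D_j|>ar_k$.

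*Alarm rule.* The hub raises an alarm if the absolute values of the reports at this point sum to more than $\gamma Mr_k$.

## 4 Theoretical Results for Communication Cost

### 4.1 Main Results

We first record the closed form of $\rho_0$. It corresponds to Proposition 1 of [11]. A short proof for definition (4) is in Appendix A.3.

**Lemma 1.** *Let $F(y)=\sum_{n\ge1}\frac{y^n}{n\,(2n-1)!!}=y+\frac{y^2}6+\frac{y^3}{45}+\cdots$. If $y>0$ solves $F(y)/y=c^2$, then $\rho_0(c^{-2})=1/F(y)$.*

**Theorem 1.** *Fix $c>1$ and $\lambda\in[0,\infty)$, and put $h=c\sqrt{2\lambda}$. Let $M,L\to\infty$ with $L/M\to\lambda$ and $\ln T/\ln M\to\infty$.*

*(i) (Upper bound) For every $\varepsilon>0$, there are parameters for which the policy of Section 3.2 is centered, is eventually valid, and has rate at most $\rho_h(c^{-2})+\varepsilon+o(1)$.*

*(ii) (Lower bound) If $\lambda=0$, every sequence of valid policies has rate at least $\rho_0(c^{-2})-o(1)$, so $R^*\to\rho_0(c^{-2})$. If $\lambda>0$, every centered sequence of valid policies has rate at least $\rho_h(c^{-2})-o(1)$.*

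**Theorem 2.** *For every $c>1$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $M\ge C$, $\lambda:=L/M\ge\varepsilon$ and $T\ge L^C$, then*
$$\frac1C\Big(e^{-((c-1)^2+\varepsilon)\lambda}+\frac1{\ln L}\Big)\ \le\ R^*\ \le\ C\Big(e^{-((c-1)^2-\varepsilon)\lambda}+\frac1{\ln L}\Big).$$
*The policy of Section 3.3 attains the upper bound.*

The proofs are in Appendix A, and their idea is as follows. To exclude a mean at distance $c\,\mathrm{CI}$, the messages and silences must supply a log-likelihood ratio of $L$, or $\lambda$ per agent. That distance is a shift of $h=c\sqrt{2\lambda}$ standard errors in one agent's sample mean. An agent that reported everything would supply $h^2/2=c^2\lambda$. An agent using $\tau$ supplies the fraction $\eta_h(\tau)$ of this, which leads to the constraint $\eta_h\ge c^{-2}$.

For large $\lambda$, silence alone can supply the evidence. Staying below $h-\sqrt{2\lambda}$ standard errors has probability about $e^{-\lambda}$ under the shifted mean. Crossing this level has probability about $e^{-(c-1)^2\lambda}$ under the true mean. The term $1/\ln L$ arises because a pooled mean from slot $s$ stays accurate only until about slot $Ls$.

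### 4.2 Discussion

**The transition.** Let $M,L\to\infty$ with $\ln T/\ln(M+L)\to\infty$. Applying the theorems along subsequences shows that $R^*$ stays bounded away from zero if and only if $L/M$ stays bounded. Take $\delta=T^{-2}$, as in the experiments of [1]. The optimal cost is then $\Theta(M\log T)$ for $\log M\ll\log T=O(M)$. It is $\Theta(M\log T/\log\log T)$ once $\log T$ exceeds a large constant times $M\log\log M$.

**The trigger of `DoE`.** In [1], an agent compares its auxiliary local estimate with the common mean. Their difference is the sum of its unreported centered rewards, divided by the sample size $n$. Up to normalization and added noise, this is the statistic in Section 3.2.2. The proof of Lemma 1 shows that the constant level $\sqrt y$ is optimal at $\lambda=0$. So for $L\ll M$ the statistic of [1] attains the optimal constant, provided that the threshold is $\sqrt{y/(4n)}$ and a crossing causes one report.

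**Bandits.** Run the policy of Section 3.3 for each of $K\le T$ arms inside `DoE-bandit`, with $\delta=T^{-3}$ and a unique best arm. By (1), all intervals are correct with probability at least $1-1/T$. On this event the elimination analysis of [1] applies, and communication ends after $O(1+L/(M\Delta^2))$ local pulls per arm, where $\Delta$ is the smallest gap. When $L\ge CM\ln\ln L$, inequality (12) below then gives $O\big(KM(1+\log\Delta^{-1}/\log\log T)\big)$ expected messages, compared with $O(KM\log\Delta^{-1})$ in [1]. Our lower bounds concern guarantee (1), which a bandit algorithm need not maintain.

## 5 Numerical Results

Table 2 evaluates the series in Lemma 1. The baseline gathers and redistributes the pooled mean whenever $t$ grows by a factor $c^2$, and has limiting rate $1/\ln c$.

| $y$ | $c$ | Optimal rate $\rho_0(c^{-2})$ | Baseline rate |
|---|---|---|---|
| 1 | 1.09 | 0.839 | 11.4 |
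| 2 | 1.20 | 0.346 | 5.4 |
| 3.5 | 1.41 | 0.143 | 2.9 |
| 6 | 1.95 | 0.044 | 1.5 |

*Table 2: Limiting rates for $1\ll L\ll M$.*

As $c\downarrow1$, we have $\rho_0(c^{-2})\sim1/(12(c-1))$, which is one twelfth of the baseline. These values are limits, and convergence to them can be slow, since the cost of distributing estimates decays only like $1/\ln L$.

## 6 Conclusions

The cost of distributed online estimation changes order when $\ln(1/\delta)$ passes the number of agents. We obtained the exact constant below this transition, and the exact exponent and the order of the residual cost above it. For $0<\lambda<\infty$, the exact constant is proved only among centered policies. For general policies, Theorem 2 determines the rate there up to a factor depending on $c$ and $\lambda$. Whether deliberately biased estimates can lower the constant remains open.

## Appendix A: Proofs

The letter $C$ denotes constants that may depend on the fixed parameters, but not on $M,\delta,T$ or $\nu$. By Hoeffding's lemma, the pooled mean of slot $s$ is sub-Gaussian with variance proxy $1/(4Ms)$. Also,
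$$t\le e^u(t_k+1)-1\le(2e^u-1)\,t_k\qquad\text{for }t_k\le t<t_{k+1}. \tag{6}$$

### A.1 Proof of Theorem 1

We use the following properties of threshold rules, proved in Appendix A.4.

**Lemma 2.** *(a) For a threshold rule $\tau$, the function $\psi_{\tau,s}$ is even and convex, and $\psi_{\tau,s}(x)-x^2/2$ is concave. Moreover $0\le V_h\le1$, and $V_g\ge V_h-(1-h^2/g^2)$ for $g\ge h>0$.*

*(b) For every stopping time $\tau$ taking finitely many positive values, there is a threshold rule $\tau^*$ with the same law such that $V_h(\tau^*,s)\le V_h(\tau,s)$ for all $h$ and $s$.*

#### Proof for the upper bound

*Parameters.* Write $\rho=\rho_h(c^{-2})$. By continuity of $\rho_h$, some mixture satisfies
$$\sum_i p_i\eta_h(\tau_i)>c^{-2},\qquad\sum_i p_i/\mathbb E\tau_i<\rho+\varepsilon/2 .$$
Both sums are continuous in the check times, so we may take these rational.

Let $\eta^u_x$ be the efficiency of the mixture with $h$ replaced by $x$, and with the integral in (3) replaced by its left Riemann sum of step $u$. The integrand is bounded, and it is continuous in $(x,s)$ between check times. Thus $\eta_x^u\to\sum_i p_i\eta_h(\tau_i)$ as $(u,x)\to(0,h)$. Since $Mg^2/2=c^2e^{-u}L/(1+\gamma)$, we can fix small $\gamma$ and $u$, with $u$ dividing all check times, such that eventually
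$$\tfrac12Mg^2\eta^u_g\ge(1+4\gamma)L,\qquad c^2\ge(1+\gamma)(2e^u-1). \tag{7}$$
The constants $b$ and $N$ are chosen below.

*Gaussian approximation.* Consider an epoch with $w_0\ge M^3$. Condition on $\theta$ and put $m=(\mu-\theta)/\sigma$. Let $Q_m$ be the law under which the $\xi_k$ of all agents are independent, with
$$\xi_k\sim\mathcal N\big(m(w_k-w_{k-1}),\,w_k-w_{k-1}\big).$$
Call $\theta$ *good* if $|\theta-\mu|\le\mathrm{CI}(Mt_0,\delta^2)$. This fails with probability at most $2\delta^2$, and it implies $|m|\le CM^{-3/2}$. We claim that for good $\theta$, the law of one agent's $\xi$'s in the epoch is within total variation $\zeta=CM^{-3/2}$ of its law under $Q_m$.

A sum of independent centered variables bounded by $1$ is within an absolute constant, in Wasserstein-1 distance, of the Gaussian with the same variance [14, Chapter 3]. Adding $G_k$, whose standard deviation is at least $M^{3/2}/C$, turns this into a total variation distance of at most $CM^{-3/2}$. The resulting Gaussian differs from that of $Q_m$ by at most $|m|$ in its mean and by a factor $1+O(M^{-3/2})$ in its variance. Summing over the epoch proves the claim.

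Put $x=m\sqrt{w_k}$. The likelihood ratio of $Q_m$ to $Q_0$ for one agent's data up to point $k$ is $\exp(mW_k-m^2(w_k-w_0)/2)$. Taking its conditional expectation and using (2), the likelihood ratio for that agent's reports is
$$\exp\big(\ell_j(x)+m^2w_0/2\big). \tag{8}$$

*Validity.* Let $t_k\le t<t_{k+1}$. By (6) and (7), the pooled mean of slot $t_k$ has error above $c\,\mathrm{CI}(Mt,\delta)$ with probability at most $2\delta^{1+\gamma}$. It remains to bound the probability that $\theta$ is good, has error above this radius, and passes (5). Such an error implies $|x|\ge g$, because $t\le e^uw_k$.

Write each agent's law as $P'+P''$, where $P'\le Q_m$ and $P''$ is a nonnegative measure of mass at most $\zeta$. Expand the product law according to the set $S$ of agents that use $P''$. Since $M\zeta\to0$, the terms with $|S|\ge\gamma L/b$ eventually have total mass at most $2(M\zeta)^{\gamma L/b}\le\delta^2$.

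If $|S|<\gamma L/b$, then (5) implies $\sum_{j\notin S}\ell_j(\pm g)\le-(1+\gamma)L$. By Lemma 2(a), each $\ell_j$ is concave, and $\ell_j(0)=0$. Hence the same inequality holds at $x$. By (8), its $Q_m$-probability is at most $\delta^{1+\gamma}e^{Mm^2w_0/2}$. The weights $\zeta^{|S|}$ sum to $(1+\zeta)^M\le2$.

Now average over $\theta$. The variable $m\sqrt{Mw_0}$ is sub-Gaussian with variance proxy $w_0/((1+\gamma)t_0)\le1/(1+\gamma/2)$, so $\mathbb Ee^{Mm^2w_0/2}\le C$. The total error probability is at most $C\delta^{1+\gamma}+3\delta^2$, which is eventually below $\delta$.

Each output is one of two pooled means, each based on at least $Mt/C$ rewards. The policy is therefore also centered.

*Cost under $Q_0$.* The law of the delay $d$ makes the renewal process of restarts stationary. Given $i$, the rule is started at each point with probability $u/\mathbb E\tau_i$. An agent therefore sends at most $C+Nu(\rho+\varepsilon/2)$ reports per epoch in expectation, with $C$ independent of $N$.

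Stationarity also gives $\Pr(k-r=l\mid i)\le u\Pr(\tau_i>lu)/\mathbb E\tau_i$ for $l\ge1$. By symmetry, $\mathbb EW_r=0$. Since $\psi\ge0$, we obtain
$$\mathbb E\ell_j(\pm g)\le-g^2\eta_g^u/2 .$$
Doob's inequality gives $\mathbb EW_r^2\le4w_k$, so $\mathbb E\ell_j(\pm g)^2\le Cg^2$. Clipping at $-b$ raises the mean by at most $Cg^2/b$. By (7), we can fix $b$ so large that each sum in (5) has mean at most $-(1+3\gamma)L$. Its variance is at most $CL$, so an alarm has probability at most $C/L$.

*Actual cost.* By Markov's inequality, $Mm^2w_N\le\frac12\ln L$ with probability $1-o(1)$, and such a $\theta$ is good. For such a $\theta$, Cauchy–Schwarz bounds the $Q_m$-probability of an alarm by
$$(C/L)^{1/2}e^{Mm^2w_N/2}\le CL^{-1/4}.$$
For one agent, $Q_m$ and $Q_0$ are within total variation $|m|\sqrt{w_N}=o(1)$. For all agents together, the actual law is within $M\zeta=o(1)$ of $Q_m$.

An epoch never uses more than $4MN$ messages. Its expected cost is therefore at most $M(Nu(\rho+\varepsilon/2)+C+o(1))$, with $C$ independent of $N$. Fix $N$ with $C\le\varepsilon Nu/2$. The initial one-point epochs and the last incomplete epoch cost $O(M\ln M)=o(M\ln T)$. This proves (i).

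#### Proof for the lower bound

We first replace the rewards by Brownian motions. The next lemma is proved in Appendix A.5. In the lower bounds, $g$ has the value given in it.

**Lemma 3.** *Fix $\gamma\in(0,1)$, let $L\ge1$, and put $g=(1+\gamma)c\sqrt{2L/M}$. Any valid policy can be run by agents that observe independent Brownian motions $B^j$ with a common drift. Slot $t$ is executed at a deterministic time that is at least $t$, and the following hold with $w_{\min}=C(L+\ln M)$.*

*(a) Under drift $0$, the run has the law of a run on Bernoulli$(1/2)$ rewards.*

*(b) Let $w\in[w_{\min},T]$, and let $t$ be the last slot executed by time $w$. Under drift $\pm g/\sqrt w$, we have $\pm(\hat\mu^1_t-\frac12)\ge\frac\gamma4c\,\mathrm{CI}(Mt,\delta)$ with probability at least $1-2\delta$.*

All expectations below are under drift $0$.

*Step 1: factorization.* Fix an anchor $w^\circ\ge w_{\min}$ and a time $w\in[w^\circ,T]$. For $j\ge2$, let $v_j$ be the last time in $(w^\circ,w]$ at which agent $j$ sends a message, or $w^\circ$ if there is none. Put $v_1=w$. Let $\mathcal G_w$ be generated by all random seeds, the times $v_j$, and the paths $B^j$ on $[0,v_j]$.

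Fix values of the $v_j$, and consider the run in which each $j$ is forced to be silent after $v_j$. This run depends only on the revealed data. It equals the real run up to time $w$ exactly when every $j$, given its incoming messages in the forced run, would have stayed silent on $(v_j,w]$. That condition restricts the continuation of $B^j$ to a set $A_j$ and involves no other continuation.

Thus, given $\mathcal G_w$, the continuations are independent Brownian motions conditioned on the sets $A_j$. Agent 1's estimate is $\mathcal G_w$-measurable. With $X^j=B^j_w/\sqrt w$, the likelihood ratio on $\mathcal G_w$ of drift $x/\sqrt w$ to drift $0$ is
$$\Lambda(x)=\prod_{j=1}^M\mathbb E\big[e^{xX^j-x^2/2}\mid\mathcal G_w\big].$$
Splitting according to the sign of $\hat\mu^1_t-\frac12$, Lemma 3(b) gives $\mathbb E\min\{\Lambda(g),\Lambda(-g)\}\le4\delta$. By Jensen's inequality,
$$\mathbb E\max\{-\ln\Lambda(g),-\ln\Lambda(-g)\}\ge L-\ln4. \tag{9}$$

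*Step 2: the information needed at each time.* Take $w^\circ=w_{\min}$. Define $V^j_x(w)$ in the same way as $V_x$, using the conditional law of $X^j$ given $\mathcal G_w$. This quantity does not change when that law is translated. Let $x=g$ if $\lambda>0$, and $x=0$ if $\lambda=0$. We claim that, uniformly in $w$,
$$\frac1M\sum_j\mathbb E\big[1-V^j_x(w)\big]\ge\frac{1-o(1)}{(1+\gamma)^2c^2}. \tag{10}$$

Suppose $\lambda>0$ and the policies are centered. The event $|\hat\mu^1_t-\frac12|<\frac\gamma4c\,\mathrm{CI}(Mt,\delta)$ has probability $1-o(1)$ under drift $0$ and at most $2\delta$ under either alternative. Data processing gives $-\mathbb E\ln\Lambda(\pm g)\ge(1-o(1))L$. Since
$$-\ln\Lambda(g)-\ln\Lambda(-g)=g^2\sum_j\big(1-V_g^j(w)\big),$$
inequality (10) follows.

Suppose $\lambda=0$, so that $g\to0$. Put $Y^j=\mathbb E[X^j\mid\mathcal G_w]$. The conditional mean of $e^{\pm g(X^j-Y^j)}$ is at least $1$. Using $e^y\ge1+y+y^2/2+y^3/6$, and $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, we get
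$$\ln\mathbb E[e^{\pm gX^j}\mid\mathcal G_w]\ge\pm gY^j+\frac{g^2}2V_0^j-\frac{g^3}6\mathbb E\big[|X^j-Y^j|^3\mid\mathcal G_w\big]-\frac{g^4}8(V^j_0)^2 .$$
The $X^j$ are independent standard normals. Hence the last two terms have expectation $O(g^3)$, and $\mathbb E|\sum_jY^j|\le\sqrt M$. Inequality (9) becomes
$$L-\ln4\le\frac{g^2}2\sum_j\mathbb E[1-V_0^j]+g\sqrt M+CMg^3 .$$
The last two terms are $o(L)$, which proves (10).

*Step 3: counting messages.* Let $\kappa\ge0$ be the slope of a supporting line of $\rho_h$ at $c^{-2}$. Every threshold rule satisfies
$$1/\mathbb E\tau\ge\rho+\kappa(\eta_h(\tau)-c^{-2}).$$
Put $\chi=1-h^2/g^2$ if $\lambda>0$, and $\chi=0$ if $\lambda=0$. In the first case $\chi\to1-(1+\gamma)^{-2}>0$. Multiply by $\mathbb E\tau$ and apply both parts of Lemma 2. For every stopping time with finitely many positive values, this gives
$$1\ge\mathbb E\int_0^\tau\Big(\rho+\kappa\big(1-V_x(\tau,s)-\chi-c^{-2}\big)\Big)ds. \tag{11}$$

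Fix $j\ge2$, and cut $[w_{\min},T]$ into cycles at the times when $j$ sends. At the start $v$ of a cycle, condition on the seeds, the entire paths of the other agents, and $B^j$ up to $v$. The logarithmic length of the cycle is then a stopping time $\tau$ of the process (2), with finitely many values.

At a time $w$ inside this cycle, the set $A_j$ of Step 1 is $\{\tau>\ln(w/v)\}$. Therefore $V_x^j(w)=V_x(\tau,\ln(w/v))$. Summing (11) over the cycles gives
$$1+\mathbb E[\text{messages sent by }j]\ge\int_{w_{\min}}^T\Big(\rho+\kappa\big(\mathbb E[1-V^j_x(w)]-\chi-c^{-2}\big)\Big)\frac{dw}w .$$
Sum over $j\ge2$ and use (10), to which agent 1 contributes $1/M$. Since $\ln w_{\min}=o(\ln T)$, Lemma 3(a) shows that the rate is at least
$$\rho-2\kappa\big(1-(1+\gamma)^{-2}\big)-o(1).$$
Letting $\gamma\downarrow0$ proves (ii). ∎

### A.2 Proof of Theorem 2

We may assume $\varepsilon<(c-1)^2$. Since $L\ge\varepsilon M$, taking $M$ large also makes $L$ large.

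#### Proof for the upper bound

Choose $\gamma$ so that $a^2/(1+\gamma)^2\ge(c-1)^2-\varepsilon$. Then choose $u$ so that $(c-\gamma)\sqrt{2e^u-1}\le c$.

The pooled mean of slot $t_k$ equals $\theta+\frac1M\sum_jD_j$. If there is no alarm, it is within $(a+\gamma)r_k$ of $\theta$. It is within $(1+\gamma)r_k$ of $\mu$, except with probability $2\delta^{(1+\gamma)^2}\le\delta$. Outside this event, every output has error at most $(c-\gamma)r_k$. By (6), the policy is valid.

If the epoch began in slot $s$, then $t_k\le2\sqrt L\,s$. Thus $D_j/r_k$ has mean zero and is sub-Gaussian with scale at most
$$\frac1{r_k}\Big(\frac1{2\sqrt{t_k}}+\frac1{2\sqrt{Ms}}\Big)\le v:=(2\lambda)^{-1/2}+L^{-1/4}\le C .$$
Both the probability of a report and $\mathbb E[\,|D_j|/r_k;\ |D_j|>ar_k]$ are therefore at most $Ce^{-a^2/(2v^2)}$. By Markov's inequality, so is the probability of an alarm.

If $L^{-1/4}\le\gamma(2\lambda)^{-1/2}$, this bound is at most $Ce^{-a^2\lambda/(1+\gamma)^2}$. Otherwise it is at most $Ce^{-\sqrt L/C}\le C/\ln L$. There are at most $C(1+\ln T)$ detection points and $C(1+\ln T/\ln L)$ epochs. So for every $T$, and every $L\ge\max\{C,\varepsilon M\}$, the cost is at most
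$$CM\Big(1+\Big(e^{-((c-1)^2-\varepsilon)\lambda}+\frac1{\ln L}\Big)\ln T\Big). \tag{12}$$

#### Proof for the exponential term of the lower bound

Take a valid policy of rate $R$. Apply Lemma 3 with a small $\gamma$, and let $J$ be a large constant. The interval $[w_{\min},T]$ contains at least $\ln T/(2\ln J)$ disjoint windows $(w/J,w]$. Under drift $0$, one of them has at most $pM$ expected messages, where $p=2R\ln J$. Apply Step 1 above to this window, with anchor $w/J$.

Let $\Phi$ be the standard normal distribution function, and define $z$ by
$$\Phi(z-g)=e^{-(1-\gamma)\lambda}.$$
Call an agent $j\ge2$ *quiet* if it sends nothing in the window and $A_j$ has Wiener measure at least $\Phi(z)$.

Given everything except $j$'s increments in the window, let $A_j^\circ$ be the set of increments for which $j$ stays silent. The probability that $j$ sends equals the expected measure of the complement of $A_j^\circ$. Also $A_j=A_j^\circ$ when $j$ is silent. By Markov's inequality, the expected fraction $q$ of agents that are not quiet satisfies
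$$q\le1/M+2p/\Phi(-z).$$

For a quiet agent, the Neyman–Pearson lemma gives $A_j$ probability at least $\Phi(z-g)$ under either drift $\pm g/\sqrt w$. Its factor in $\Lambda(\pm g)$ is thus at least
$$\Phi(z-g)\exp\Big(-\frac{g|B^j_{w/J}|}{\sqrt w}-\frac{g^2}{2J}\Big).$$
For any other agent, Jensen's inequality bounds the logarithm of the factor below by $-g^2/2-g\,\mathbb E[|X^j|\mid\mathcal G_w]$. Substituting in (9) and using Cauchy–Schwarz gives
$$\lambda-\frac{\ln4}M\le(1-\gamma)\lambda+\frac g{\sqrt J}+\frac{g^2}{2J}+\frac{g^2q}2+g\sqrt q .$$

Since $\lambda\ge\varepsilon$, both $g$ and $g^2$ are at most $C\lambda$. For large $J$ and $M$, it follows that $q\ge1/C$, and then that $R\ge\Phi(-z)/C$.

Finally, $z$ is continuous in $\lambda\in[\varepsilon,\infty)$, and $z/\sqrt{2\lambda}\to(1+\gamma)c-\sqrt{1-\gamma}$ as $\lambda\to\infty$. For small enough $\gamma$, this gives $R\ge e^{-((c-1)^2+\varepsilon)\lambda}/C$.

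#### Proof for the term $1/\ln L$ of the lower bound

We use Bernoulli rewards directly, and assume $M\ge240c^2$ and $L\ge3$. Put $J=\lceil1200c^2L\rceil$. Consider a window $(s,t]$ with $t=Js\le T$, and let $r=c\,\mathrm{CI}(Mt,\delta)$, so that $3r<1/4$. For $\mu\in[\frac14,\frac12]$, put $\mu'=\mu+3r$. The Kullback–Leibler divergence per reward is at most $48r^2=24c^2L/(Mt)$.

Let $H$ consist of all seeds and all rewards up to slot $s$. By Pinsker's inequality, its laws under $\mu$ and $\mu'$ are within total variation $0.1$. Let $U_j$ be the event that agent $j$ neither sends nor receives in the window. We show that $\Pr_\mu(U_j)$ and $\Pr_{\mu'}(U_j)$ cannot both be at least $0.9$.

Suppose they are. Write $U_j=E_1\cap E_2$ with the following events.

- $E_1$: agent $j$ would send nothing if it received nothing. This depends only on $H$ and on $j$'s rewards in the window.
- $E_2$: the others would send nothing to $j$ if they received nothing from $j$. This depends only on $H$ and on their rewards.

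Let $E_1'\subseteq E_1$ also require that $j$'s estimate in slot $t$ of its isolated run is within $r$ of $\mu$. Validity gives $\Pr_\mu(E'_1)\ge0.9-\delta\ge0.8$ and $\Pr_{\mu'}(E_1'\cap E_2)\le\delta$.

Let $Q$ draw $j$'s rewards in the window with mean $\mu$, and all other rewards with mean $\mu'$. Then $Q(E_1')\ge0.7$ and $Q(E_2)\ge0.9$, so $Q(E_1'\cap E_2)\ge0.6$. Data processing gives
$$0.6L-\ln2\le\mathrm{KL}(Q\,\|\,{\Pr}_{\mu'})\le24c^2L/M\le0.1L,$$
which is a contradiction.

Hence $\Pr_\mu(U_j^c)+\Pr_{\mu+3r}(U_j^c)\ge0.1$ for all $\mu\in[\frac14,\frac12]$. Integrating shows that the average of $\Pr_\mu(U_j^c)$ over $\mu\in[\frac14,\frac34]$ is at least $1/40$. Each message involves two agents, so the window contains at least $M/80$ messages on average.

Summing over $s=1,J,J^2,\dots$ shows that the cost is at least $\frac M{80}\lfloor\ln T/\ln J\rfloor$. Thus $R^*\ge1/(C\ln L)$. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎

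### A.3 A Proof of Lemma 1

For a threshold rule, $\mathbb E[Z_s\mid\tau>s]=0$. The process $Z_s^2-\int_0^s(1-Z_v^2)\,dv$ is a martingale, so $\eta_0(\tau)=\mathbb EZ_\tau^2/\mathbb E\tau$.

Termwise differentiation shows that the generator maps $F(x^2)$ to $1$. Hence $F(Z_s^2)-s$ is a local martingale, and Fatou's lemma gives $\mathbb EF(Z_\tau^2)\le\mathbb E\tau$. Since $F$ is convex,
$$\eta_0(\tau)\le\Gamma(1/\mathbb E\tau),\qquad\text{where }\Gamma(r)=rF^{-1}(1/r).$$
The function $\Gamma$ is concave because $F^{-1}$ is, so the bound extends to mixtures. It is strictly increasing, with $\Gamma(1/F(y))=y/F(y)$. This proves $\rho_0(y/F(y))\ge1/F(y)$.

Conversely, the exit time $\tau$ of $Z$ from $(-\sqrt y,\sqrt y)$ has mean $F(y)$, by optional stopping. Let $\tau_n$ check the level $\sqrt y$ at the multiples of $2^{-n}$ and stop by time $n$. Then $\tau_n\to\tau$ almost surely. Each $\tau_n$ is at most the first integer time at which $|Z|\ge\sqrt y$, which is integrable. So $\mathbb E\tau_n\to F(y)$, while $\liminf\mathbb EZ_{\tau_n}^2\ge y$ by Fatou's lemma. Continuity of $\rho_0$ gives the reverse inequality. ∎

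### A.4 A Proof of Lemma 2

(a) The event $\{\tau>s\}$ says that a centered Gaussian vector lies in a symmetric box. So $\psi_{\tau,s}$ is even, and it is convex as a logarithmic moment generating function.

The quantity $\mathbb E[e^{xZ_s};\tau>s]$ equals $e^{x^2\operatorname{Var}(Z_s)/2}$ times the probability of the same box after the vector is translated linearly in $x$. The Gaussian measure of a translated convex set is log-concave in the translation [15]. Since $\operatorname{Var}(Z_s)\le1$, the function $\psi_{\tau,s}(x)-x^2/2$ is concave.

It follows that $0\le\psi_{\tau,s}(x)\le x^2/2$ and that $\psi_{\tau,s}$ is nondecreasing on $[0,\infty)$. Therefore $0\le V_h\le1$, and $V_g\ge(h^2/g^2)V_h\ge V_h-(1-h^2/g^2)$.

(b) We follow the majorization argument of [12, 13]. Let the check times of $\tau^*$ be the values that $\tau$ takes with positive probability. Choose its levels successively so that $\tau^*$ has the law of $\tau$.

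Let $f_s$ and $f_s^*$ be the sub-probability densities of $Z_s$ on $\{\tau>s\}$ and $\{\tau^*>s\}$. The function $f^*_s$ is even and nonincreasing on $[0,\infty)$, because scaling, Gaussian convolution and symmetric truncation preserve this property. We claim that
$$\int_Af_s\le\int_{A^*}f^*_s\qquad\text{for every Borel set }A,$$
where $A^*$ is the centered interval with the same length as $A$. The claim holds before the first check time.

At a check time, both densities are reduced to a common mass $q$. The left side becomes at most the minimum of $q$ and its old value. The right side becomes exactly the minimum of $q$ and its old value. So the claim is preserved.

Between check times, both densities are scaled and then convolved with a centered Gaussian density $\varphi$. Scaling preserves the claim. For the convolution, let $f^\downarrow$ be the symmetric decreasing rearrangement of $f$. Then
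$$\int f\,(\mathbf 1_A*\varphi)\le\int f^\downarrow(\mathbf 1_{A^*}*\varphi)\le\int f^*(\mathbf 1_{A^*}*\varphi).$$
The first inequality is Riesz's rearrangement inequality [16, Theorem 3.7]. The second applies the claim to the level sets of $\mathbf 1_{A^*}*\varphi$, which are centered intervals. This proves the claim for all $s$.

Now take $A$ to be an interval centered at $y$. The claim shows that $|Z_s-y|$ given $\tau>s$ stochastically dominates $|Z_s|$ given $\tau^*>s$. The result follows from the identities
$$V_h(\tau,s)=\frac2{h^2}\min_y\ln\mathbb E\big[\cosh(h(Z_s-y))\mid\tau>s\big],\qquad V_0(\tau,s)=\min_y\mathbb E\big[(Z_s-y)^2\mid\tau>s\big].\qquad∎$$

### A.5 A Proof of Lemma 3

We use the Skorokhod embedding of a simple random walk. Each agent records the successive moves of size $\pm1$ of its Brownian motion. Under drift $m$, the joint law of the sign and the duration $s$ of a move has density $e^{\pm m-m^2s/2}$ with respect to its law under drift $0$.

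The signs are therefore i.i.d., independent of the durations, and positive with probability $(1+\tanh m)/2$. The durations are stochastically no larger than under drift $0$, where they have mean $1$ and a finite exponential moment. So there is $\vartheta>0$, depending only on $\gamma$, such that $\mathbb Ee^{\vartheta(s-1-\gamma)}\le1$ for every $m$.

Put $w_*=(L+\ln M)/\vartheta$, and execute slot $n$ at time $w_*+(1+\gamma)n$. The reward is the indicator that the $n$-th move is positive. If that move is not yet complete, the agent uses a fresh fair bit. Under drift $0$ the rewards are i.i.d. fair bits, because signs and durations are independent. This proves (a).

By the maximal inequality for nonnegative supermartingales, the probability that some move of some agent is late is at most $Me^{-\vartheta w_*}=\delta$. Validity then shows that $\hat\mu^1_t$ is within $c\,\mathrm{CI}(Mt,\delta)$ of $(1+\tanh m)/2$ with probability at least $1-2\delta$.

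Let $w\ge C(L+\ln M)$ and $t=\lfloor(w-w_*)/(1+\gamma)\rfloor$. As $C\to\infty$, uniformly in $M$, $L$ and $w$,
$$\frac{\frac12\tanh(g/\sqrt w)}{c\,\mathrm{CI}(Mt,\delta)}\to\sqrt{1+\gamma}>1+\frac\gamma4 .$$
Taking $C$ large proves (b). ∎
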